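# Linear Quadratic MPC with Time Varying Control Horizon: A Sharp Threshold between Guaranteed Stability and Undecidable Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control without constraints or terminal costs for linear quadratic problems whose optimal value is at most $M$ times the state cost. The control horizon may vary arbitrarily between $1$ and $N-1$, where $N$ is the prediction horizon. For $M\ge 8$, all such problems are exponentially stabilized if and only if $M(1-1/M)^{N-2}<4$, and we give the exact worst case performance in this range. For rational $M\ge8$ and every shorter horizon $N\ge3$, the closed loop can reproduce the stability properties of an arbitrary pair of switched matrices, although every constant control horizon is deadbeat. With the state dimension as part of the input, boundedness is then undecidable and exponential stability is NP-hard to decide. Unless P = NP, no polynomial time algorithm can therefore improve the leading term $M\ln M$ of the horizon bound of Grüne, Pannek, Seehafer, and Worthmann on all problems for which every horizon is in fact stabilizing.

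## I. Introduction

Model predictive control (MPC) repeatedly solves an optimal control problem over $N$ steps and applies the first $m$ elements of the solution. If the solutions are sent over a lossy network and buffered at the actuator, the control horizon $m$ is dictated by the packet losses and changes over time. The prediction horizon $N$ must then work for all sequences of control horizons.

For schemes without terminal conditions, suitable horizons can be derived from bounds on the optimal value functions, cf. [3], [4], [6]. Grüne, Pannek, Seehafer, and Worthmann [1], [2] turned such bounds into an explicit suboptimality index $\alpha_{N,m}$. If the value functions are at most $M$ times the minimal stage cost, and $\rho:=1-1/M$, it reads

$$\alpha_{N,m}=1-\frac{\rho^N}{(1-\rho^m)(1-\rho^{N-m})}. \tag{1}$$

This index guarantees stability from $N\approx 2\ln(2)M$ on for $m=N/2$, and from $N\approx M\ln M$ on for $m=1$. The latter horizon also covers all time varying control horizons. For $m=1$, the criterion is tight among nonlinear systems [3, Theorem 5.3]. For linear quadratic (LQ) problems, plant dependent performance bounds are given in [7], [8], and exact worst case bounds for finite horizon solutions of norm bounded plants in [9].

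Formula (1) uses only one number from the plant, so one might expect much shorter certified horizons from an analysis of the full model. This seems especially plausible for LQ problems, where each constant control horizon can be checked by an eigenvalue test. We determine how much can be gained, in two steps.

First, we compute the exact LQ counterpart of (1) for constant $m\ge N/2$ and, if $M\ge8$, for arbitrary time varying control horizons. The two horizons above become $2\ln(4/3)M+O(1)$ and $\hat N(M)=M\ln(M/4)+O(\ln M)$.

Second, and this is the main result, we show that $\hat N(M)$ is also a computational threshold. For rational $M\ge8$ we construct LQ problems which are stabilized by every constant pair $(N,m)$. Under time varying control horizons, either all prediction horizons stabilize them, or all horizons $3\le N<\hat N(M)$ fail, and it is NP-hard to tell which. The corresponding question for boundedness is undecidable. A similar result holds for any upper bound $m^\star\ge2$ on the control horizon: once a single LQ problem with the given $M,N,m^\star$ diverges exponentially under a periodic sequence of control horizons, boundedness is undecidable for these parameters.

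The closest complexity result we know is due to Löfberg [10], who proved that global asymptotic stability of *constrained* linear MPC is undecidable and lists the unconstrained LQ case as decidable. Our problems have no constraints, and the difficulty is caused by the timing of the updates alone. We rely on the hardness results of Blondel and Tsitsiklis [11], [12] for products of arbitrary matrices. The task here is to realize such products by the matrices of a single Riccati recursion while keeping $M$ fixed.

Section II fixes the setting. Section III contains the exact stability condition, and Section IV the lower bounds. A small example is given in Section V, before we conclude in Section VI.

## II. Problem Formulation

An LQ problem consists of dynamics and stage costs

$$x(n+1)=Ax(n)+Bu(n),\qquad \ell(x,u)=x^\top Qx+u^\top Ru,$$

of any finite dimension, with $Q,R\succ0$. It is called rational if all four matrices are. The functional $J_N(x,u)=\sum_{n=0}^{N-1}\ell(x(n),u(n))$ has the optimal value $V_N(x)=x^\top P_Nx$. Here $P_0=0$ and $P_{k+1}=\mathcal R(P_k)$, with the monotone Riccati map

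$$x^\top\mathcal R(\Pi)x=\min_u\big[\ell(x,u)+(Ax+Bu)^\top\Pi(Ax+Bu)\big].$$

For $\Pi=P_k$, the minimizer moves $x$ to $F_kx$, where

$$F_k=(I+BR^{-1}B^\top P_k)^{-1}A. \tag{2}$$

For $M>1$, let $\mathcal L(M)$ be the class of LQ problems with $V_i\le MV_1$ for all $i$. This is the assumption of [1, Proposition 6]. Equivalently, $V_\infty(x)=x^\top Px$ with $P=\mathcal R(P)\preceq MQ$. Throughout, $\rho=1-1/M$.

Let $N\ge2$ and $1\le m^\star\le N-1$. A *schedule* is a sequence of control horizons $m_i\in\{1,\dots,m^\star\}$. At the $i$th update, $J_N$ is minimized and the first $m_i$ controls are applied. This multiplies the state by $\Phi_{m_i}$, where

$$\Phi_m=F_{N-m}\cdots F_{N-2}F_{N-1}.$$

The resulting infinite horizon cost is denoted by $J^{\rm cl}_\infty(x)$.

A time step has *index* $k$ if $F_k$ is applied in it. A sequence of indices in $\{N-m^\star,\dots,N-1\}$ is *admissible* if the successor of each index $k$ is $k-1$ or $N-1$. Schedules correspond to the admissible sequences starting with $N-1$.

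**Definition 1.** A finite set of square matrices is

- *bounded* if the set of all its products is bounded,
- *exponentially stable* if its products of length $n$ have norm at most $C\lambda^n$ for some $C$ and some $\lambda<1$,
- *expanding* if one of its products has spectral radius greater than one.

The *closed loop for* $(N,m^\star)$ has one of these properties if $\{\Phi_1,\dots,\Phi_{m^\star}\}$ has it.

The first two properties mean Lyapunov and exponential stability, uniformly over all schedules. The third means exponential divergence under some periodic schedule.

## III. Stability Condition

In this section we find the best guarantee which holds for the whole class $\mathcal L(M)$. For $0<a\le b<1$, put

$$q=\sqrt{1-a},\qquad \beta(a,b)=\frac{b^2(1-q)}{1+q-2b}.$$

The denominator has the sign of $4b(1-b)-a$. Indeed, both numbers are positive if $b\le1/2$, and otherwise the claim follows from $q^2-(2b-1)^2=4b(1-b)-a$. We use $\beta$ only where this sign is positive.

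**Theorem 2.** Let $M>1$ and $N\ge2$.

(i) Let $N/2\le m\le N-1$, $a=\rho^m$, and $b=\rho^{N-m}$. The constant control horizon $m$ is exponentially stabilizing for all problems in $\mathcal L(M)$ if and only if $a<4b(1-b)$. In this case, the maximum of $J^{\rm cl}_\infty(x)/V_\infty(x)$ over $\mathcal L(M)$ and $x\ne0$ equals $1+\beta(a,b)$.

(ii) Let $M\ge8$. The closed loop for $(N,N-1)$ is exponentially stable for all problems in $\mathcal L(M)$ if and only if $M\rho^{N-2}<4$, that is,

$$N\ \ge\ \hat N(M):=3+\left\lfloor\frac{\ln(M/4)}{\ln M-\ln(M-1)}\right\rfloor. \tag{3}$$

In this case, the maximum of $J^{\rm cl}_\infty(x)/V_\infty(x)$ over $\mathcal L(M)$, $x\neq0$, and all schedules equals $1+\beta(\rho^{N-1},\rho)$.

*Proof.* Write $V=V_\infty$ and $E_k=V-V_k$. Let $E_k(\cdot,\cdot)$ be the symmetric bilinear form of $E_k$.

*Step 1: an estimate for one update.* We have

$$0\le E_k\le\rho^kV. \tag{4}$$

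This is the value iteration argument of relaxed dynamic programming, cf. [4], [5]. If $V_k\ge(1-\rho^k)V$, then, with $x^+=Ax+Bu$,

$$V_{k+1}(x)\ge\min_u\big[\rho^k\ell(x,u)+(1-\rho^k)\big(\ell(x,u)+V(x^+)\big)\big]\ge(1-\rho^{k+1})V(x),$$

because $\ell(x,u)\ge V(x)/M$.

Let $u=Kx$ be the infinite horizon optimal feedback. For an arbitrary trajectory, put $v(n)=u(n)-Kx(n)$. Completing the square gives

$$\ell(x(n),u(n))+V(x(n+1))-V(x(n))=v(n)^\top(R+B^\top PB)\,v(n). \tag{5}$$

Let $x=x(0)$ and $y=x(m)$, and let $\Lambda$ be the sum of the right hand sides over $n<m$. Thus $J_m=V(x)-V(y)+\Lambda$. Now sum (5) over the first $j$ steps using $J_j\ge V_j(x)$, and use $\ell\ge V/M$ in each of the remaining steps. This yields

$$V(y)\le\rho^{m-j}E_j(x)+\Lambda,\qquad 1\le j\le m. \tag{6}$$

Suppose next that the trajectory is optimal for $J_N$. Let $1\le m\le N-1$, $k=N-m$, and $b=\rho^k$. Write $y=(A+BK)^mx+y_v$, where $y_v$ is linear in $v=(v(0),\dots,v(m-1))$. The vector $v$ minimizes

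$$J_m+V_k(y)=V(x)+\Lambda-E_k(y).$$

Stationarity with respect to a rescaling of $v$ gives $\Lambda=E_k(y,y_v)$.

For $t\in\mathbb R$, the point $z=ty+(1-t)y_v$ is the end point of the trajectory with initial state $tx$ and the same $v$. By (4),

$$0\le E_k(z-by)\le bV(z)-2b\big[tE_k(y)+(1-t)\Lambda\big]+b^2E_k(y).$$

We divide by $b$ and bound $V(z)$ by (6) to obtain

$$(2t-b)E_k(y)+(1-2t)\Lambda\le t^2\rho^{m-j}E_j(x),\qquad 1\le j\le m. \tag{7}$$

*Step 2: the upper bound in (i).* Assume $a<4b(1-b)$. Since $k\le m$, we may choose $j=k$ and $t=b/(1+q)$. Then

$$2t-b=\frac{t^2a}{b}=\frac{b(1-q)}{1+q},\qquad 1-2t=\frac{1+q-2b}{1+q}>0.$$

With $\beta=\beta(a,b)$, inequality (7) becomes $\Lambda\le(\beta/b)(E_k(x)-E_k(y))$. Hence $W=V+(\beta/b)E_k$ satisfies

$$W(y)+J_m\le W(x),\qquad V\le W\le(1+\beta)V. \tag{8}$$

Summation over the updates gives $J^{\rm cl}_\infty\le(1+\beta)V$. Moreover, $J_m\ge V(x)/M\ge W(x)/(M(1+\beta))$, which implies exponential stability.

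*Step 3: the upper bound in (ii).* Assume $M\rho^{N-2}<4$, which is the condition in (i) for $m=N-1$. Let $\beta=\beta(\rho^{N-1},\rho)$ and $W=V+(\beta/\rho)E_1$. It suffices to prove (8) with this $W$ for every $m$. The case $m=N-1$ is covered by Step 2.

Let $m\le N-2$, $a=\rho^m$, $b=\rho^{N-m}$, and

$$\delta=\frac{b^2}{4(1-b)},\qquad \xi=\frac a\rho E_1(x).$$

Inequality (7) with $j=1$ and $t=b/2$ gives $\Lambda\le\delta\xi$. Together with (4) and (6), we get

$$\Lambda+\frac\beta\rho E_1(y)\le\Lambda+\beta V(y)\le\big((1+\beta)\delta+\beta\big)\xi.$$

The right hand side is at most $(\beta/\rho)E_1(x)$, and (8) follows, provided that

$$\frac{a\delta}{1-a}\le\frac{\beta}{1+\beta}. \tag{9}$$

The left hand side of (9) equals $\rho^N/(4h(1/b))$, where $h(w)=(1-\rho^Nw)(w-1)$ is concave and $1/b\in[\rho^{-2},\rho^{1-N}]$. Since $\rho^{N-2}<4/M\le1/2$,

$$h(\rho^{-2})\ge\frac{1-\rho^2}{2\rho^2}\ge\frac{1-\rho}{\rho},\qquad h(\rho^{1-N})\ge(1-\rho)\Big(\frac2\rho-1\Big)\ge\frac{1-\rho}{\rho}.$$

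So the left hand side of (9) is at most $\rho^{N+1}/(4(1-\rho))$. On the other hand, $q=\sqrt{1-\rho^{N-1}}$ satisfies $1-q\ge\rho^{N-1}/2$, and therefore

$$\frac\beta{1+\beta}=\frac{\rho^2(1-q)}{(1-\rho)\big(1-\rho+q(1+\rho)\big)}\ge\frac{\rho^{N+1}}{4(1-\rho)}.$$

This proves (9).

*Step 4: sharpness.* For integers $1\le k\le p$, put

$$a=\rho^p,\quad b=\rho^k,\quad q=\sqrt{1-a},\quad s=1-b,\quad r=s/q,\quad c=\sqrt{\rho(1+r)/r}.$$

On $\mathbb R^p$, consider the problem

$$x_1^+=cx_p+u,\qquad x_{j+1}^+=\sqrt\rho\,x_j\ \ (j<p),\qquad \ell=\frac{|x|^2}{M}+ru^2. \tag{10}$$

Since $\min_u[ru^2+(cx_p+u)^2]=\rho x_p^2$, we have $P=I$, so the problem lies in $\mathcal L(M)$. All $P_i$ are diagonal, and the first entry of $P_k$ is $s$.

Start at the unit vector $e_1$ and suppose that the $p$th step has index $k$. The control vanishes in the first $p-1$ steps, and the $p$th step multiplies by $cr/(r+s)$. The optimal feedback would multiply by $cr/(r+1)$ instead. Hence the state after $p$ steps is $ge_1$, and the sum of (5) over these steps is $\Lambda$, where

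$$g^2=\frac{ar(1+r)}{(r+s)^2},\qquad 1-g^2=\frac{r(1+q)(1+q-2b)}{(r+s)^2},\qquad \Lambda=\frac{arb^2}{(r+s)^2}. \tag{11}$$

Take $p=m$, $k=N-m$, and the constant control horizon $m$. If $a\ge4b(1-b)$, then $g^2\ge1$ and the state does not converge to zero. Otherwise,

$$J^{\rm cl}_\infty(e_1)=1+\frac{\Lambda}{1-g^2}=1+\beta(a,b).$$

This completes (i), and the case $m=N-1$ completes (ii). ∎

**Remark 3.** For even $N$ and $m=N/2$, the exact condition is $\rho^{N/2}<3/4$, whereas (1) requires $\rho^{N/2}<1/2$. For arbitrary schedules, (3) is shorter than the horizon obtained from (1) by $M\ln4+O(1)$. For instance, if $M=100$, the horizons $138$ and $460$ given by (1) are replaced by $58$ and $323$.

## IV. Time Varying Control Horizon

Below the threshold (3), the constant $M$ no longer guarantees stability, and one would like to examine the individual problem. The next theorem shows that this is as hard as the analysis of general switched linear systems. It does not require the location of the threshold to be known, and it applies to every $m^\star\ge2$.

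**Theorem 4.** Fix a rational $M>1$ and integers $2\le m^\star\le N-1$. Suppose that the closed loop for $(N,m^\star)$ is expanding for some problem in $\mathcal L(M)$. Then, for each pair $H=\{H_0,H_1\}$ of rational $d\times d$ matrices, there is a rational problem $\mathcal P(H)\in\mathcal L(M)$, computable from $H$ in polynomial time, such that:

(a) its closed loop for $(N,m^\star)$ is bounded, exponentially stable, or expanding if and only if $H$ has the same property;

(b) every constant control horizon is deadbeat, i.e., $\Phi_1,\dots,\Phi_{N-1}$ are nilpotent.

In the construction, a signal travels around a ring. Some parts of the ring read the current index and apply a prescribed matrix, but attenuate the signal in order to respect the bound $M$. Other parts use the given expanding problem to undo this attenuation. The ring is the usual cyclic representation of a periodic system, cf. [14].

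Fix an integer $\bar N\ge N$ and a rational $\theta>0$ with $\theta^2\le\rho$. A *layer* consists of dynamics $x_{j+1}^+=A_jx_j+B_ju_j$ between Euclidean spaces $X_j$ and $X_{j+1}$, with weights $Q_j,R_j\succ0$. Its Riccati map is denoted by $\mathcal R_j$. A layer is *passive* if it has no input and $Q_j=I/M$. A *delay* consists of $\bar N$ consecutive passive layers with $A_j=\theta I$.

**Definition 5.** A *block* is a chain of layers $j=1,\dots,T$ which ends with a delay and admits matrices $\Pi_j\succeq0$ with

$$\Pi_1=I,\qquad \Pi_{T+1}=I,\qquad \mathcal R_j(\Pi_{j+1})\preceq\Pi_j\preceq MQ_j\quad(1\le j\le T). \tag{12}$$

If $X_{T+1}=X_1$, the associated *ring* is the LQ problem on $X_1\oplus\dots\oplus X_T$ obtained by identifying these two spaces and adding the stage costs.

Unless stated otherwise, we take $\Pi_j=I$. A passive layer then satisfies (12) whenever $\|A_j\|^2\le\rho$. Blocks of matching dimensions can be concatenated.

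In a ring, $P_k$ is block diagonal. By (12) and induction, its components satisfy $P_{k,j}\preceq\Pi_j$, so every ring lies in $\mathcal L(M)$. By (2), a step with index $k$ maps $X_j$ to $X_{j+1}$ by

$$F_{k,j}=(I+B_jR_j^{-1}B_j^\top P_{k,j+1})^{-1}A_j .$$

For a passive layer this equals $A_j$. In general, $P_{k,j+1}$ depends only on the layers $j+1,\dots,j+k$, and on the last of these only through its state weight. Because of the final delay, the matrices $F_{k,j}$ with $k<\bar N$ do not depend on what follows the block.

We can therefore define the *transfer matrices* of a block as the products $F_{k_T,T}\cdots F_{k_1,1}$ along all admissible sequences $(k_1,\dots,k_T)$, with arbitrary first index.

**Proposition 6.** The transfer matrices of a concatenation are exactly the products of transfer matrices of its parts. The closed loop of a ring is bounded, exponentially stable, or expanding if and only if the set $\Sigma$ of transfer matrices of its block has the same property.

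*Proof.* Admissible sequences for consecutive blocks can always be joined. If the second sequence starts with $k$, overwrite the last $N-1$ entries of the first by $N-1,\dots,N-1,N-2,\dots,k+1$, or by $N-1$ throughout if $k=N-1$. These entries belong to a delay, so no transfer matrix changes. This proves the first claim. Joining the last sequence to the first shows also that every product of elements of $\Sigma$ arises from one period of a periodic admissible sequence.

In any admissible sequence, the index $N-1$ occurs among any $m^\star$ consecutive entries. A product of the $F_k$ along such a sequence is thus a product of the $\Phi_m$, up to fewer than $m^\star$ initial factors. It permutes the spaces $X_j$ cyclically. On each of them it acts as a product of elements of $\Sigma$, up to fewer than $T$ factors at either end. Since every product of elements of $\Sigma$ occurs in this way, the claims on boundedness and exponential stability follow.

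Suppose that a product of the $\Phi_m$ has spectral radius greater than one. Its $T$th power is block diagonal, and one of the diagonal blocks has spectral radius greater than one. A cyclic shift of the factors of that block is a product of elements of $\Sigma$ with the same spectral radius. Conversely, realize a product of elements of $\Sigma$ by a periodic admissible sequence, and shift the period so that it starts with $N-1$. This gives a product of the $\Phi_m$ whose spectral radius is at least as large. ∎

An *amplifier* is a rational block from $\mathbb R$ to $\mathbb R$ whose transfer matrices have maximal modulus exactly $2$.

**Proposition 7.** Under the assumptions of Theorem 4, an amplifier exists.

*Proof.* Let $(A,B,Q,R)\in\mathcal L(M)$ have an expanding closed loop. This property persists under small perturbations. If $A$ is replaced by $(1-\varepsilon)A$, the Riccati map becomes $Q+(1-\varepsilon)^2(\mathcal R(\cdot)-Q)$. Its iterates, starting from zero, are bounded by

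$$Q+(1-\varepsilon)^2(P-Q)\prec MQ.$$

We may thus assume $P\prec MQ$. This condition is open, since $P$ depends continuously on the data of a stabilizable problem [15]. Hence we may also assume that the data are rational and that $A$ is invertible. Multiplying $Q$ and $R$ by a common rational factor, which leaves all $F_k$ unchanged, we achieve $P\succeq I$.

Consider the following chain, in which $e_i,e_j$ are coordinate vectors:

1. a passive layer with matrix $\tau e_i$;
2. $L\ge N$ copies of the layer $(A,B,Q,R)$;
3. a delay, a passive layer with matrix $\theta e_j^\top$, and another delay.

Choose the rational $\tau>0$ such that $\tau^2\|P\|\le\rho$. Then (12) holds with $\Pi=P$ on the copies and $\Pi=I$ elsewhere, because $\mathcal R(I)\preceq\mathcal R(P)=P$.

In the first $L-N$ copies, a step with index $k$ acts by the matrix $F_k$ of the original problem. Along a suitable periodic admissible sequence, the product of these matrices is unbounded as $L\to\infty$. The last $N$ copies act by invertible matrices from a finite set which does not depend on $L$, $i$, or $j$. Thus some transfer matrix has modulus greater than $2$ for suitable $L,i,j$. All transfer matrices are rational and proportional to $\tau$, so decreasing $\tau$ gives an amplifier. ∎

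*Proof of Theorem 4.* Let $p=\bar N-1$ and

$$s_k=\frac{1+\theta^2+\dots+\theta^{2(k-1)}}{M},\qquad k=1,\dots,p.$$

*Step 1: readers.* Given rational $d\times d$ matrices $C_1,\dots,C_p$, we build a block, called a reader, from the following parts:

1. a passive layer $x\mapsto\varepsilon(x,\dots,x)\in(\mathbb R^d)^p$;
2. a layer, called the gate, with $A_j=\theta I$, $B_j=I$, $Q_j=I/M$, and $R_j=\operatorname{diag}(I_d,2I_d,\dots,pI_d)$;
3. a delay;
4. a passive layer $(y_1,\dots,y_p)\mapsto\varepsilon'\sum_iD_iy_i$, followed by a delay.

For any rational matrices $D_i$, condition (12) holds if the rational numbers $\varepsilon,\varepsilon'\in(0,1)$ are small enough. At the gate this is seen by choosing $u_j=0$.

Behind the gate we have $P_{k,j+1}=s_kI$. If the gate is passed with index $k$, it therefore multiplies the $i$th component by $\theta i/(i+s_k)$. The numbers $s_k$ are positive and distinct, so the Cauchy matrix $(1/(i+s_k))_{i,k}$ is invertible. Hence there are rational $D_i$ with

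$$\sum_{i=1}^p\frac{i}{i+s_k}D_i=C_k,\qquad k=1,\dots,p.$$

With this choice, the transfer matrix of the reader is $\varepsilon\varepsilon'\theta^{2\bar N+1}C_k$, where $k$ is the index at the gate. All readers have the same length and the same gate position.

*Step 2: the ring.* Let $k_0=N-m^\star$ and $k_1=k_0+1$. Both indices can occur, since $m^\star\ge2$. We concatenate $p+2$ readers, numbered $0,\dots,p+1$, with the following nonzero matrices:

- readers $0,\dots,p-1$: $C_{k_0}=I$;
- reader $p$: $C_{k_1}=I$;
- reader $p+1$: $C_{k_0}=H_0$ and $C_{k_1}=H_1$.

All other $C_k$ are zero. By Proposition 6, the transfer matrices of this chain are $0$, $\eta H_0$, and $\eta H_1$, for a rational $\eta\in(0,1)$. After decreasing one factor $\varepsilon$ by at most a half, we have $\eta=2^{-\nu}$ for a positive integer $\nu$.

Append $\nu$ blocks, each consisting of $d$ parallel copies of the amplifier, and let $\mathcal P(H)$ be the resulting ring. Each transfer matrix has the form $\lambda H_0$ or $\lambda H_1$ with $|\lambda|\le1$, and both forms occur with $|\lambda|=1$. Thus Proposition 6 yields (a).

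The amplifier, $\bar N$, and $\theta$ do not depend on $H$. The number $\nu$ and the bit lengths of all data can be bounded polynomially in the bit length of $H$. Hence the construction takes polynomial time.

*Step 3: constant control horizons.* For a constant control horizon $m\le N-1\le p$, the index sequence has period $m$. The distance between the gates of readers $p-m$ and $p$ is a multiple of $m$, so a signal passes both with the same index. The first of these readers annihilates the signal unless this index is $k_0$, and the second does so unless it is $k_1$. Every component of the initial state traverses the whole block within two revolutions. The state is then zero, which proves (b). ∎

For $m^\star=N-1$, a single problem can serve all prediction horizons below the threshold.

**Theorem 8.** Fix a rational $M\ge8$. For each pair $H$ of rational square matrices of equal size, there is a rational problem in $\mathcal L(M)$, computable from $H$ in polynomial time, such that:

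(a) for every $N$ with $3\le N<\hat N(M)$, the closed loop for $(N,N-1)$ is bounded, exponentially stable, or expanding if and only if $H$ has the same property;

(b) for $N=2$ and for every $N\ge\hat N(M)$, this closed loop is exponentially stable;

(c) for every $N\ge2$, every constant control horizon is exponentially stabilizing, and it is deadbeat if $N<\hat N(M)$.

*Proof.* Let $\bar N=\hat N(M)-1$ and $p=\bar N-1$. By (3), $\bar N\ge7$ and $M\rho^{p-1}\ge4$. Equality would make $M$ a root of $(z-1)^{p-1}-4z^{p-2}$. This monic integer polynomial has constant term $\pm1$, so it has no rational root greater than one. Consequently, $\rho^p>4\rho(1-\rho)$, and (11) with $k=1$ gives $g>1$.

By slightly perturbing the parameters in (10), we find positive rationals $\theta,c,r$ with

$$\theta^2\le\rho,\qquad \frac{c^2r}{1+r}\le\rho,\qquad \frac{\theta^{p-1}cr}{r+s_1}>1,$$

where $s_k$ is defined as in the previous proof.

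Let a *unit* consist of $p-1$ scalar passive layers with factor $\theta$, followed by the layer $(A_j,B_j,Q_j,R_j)=(c,1,1/M,r)$. A passive layer with factor $\tau\in(0,\theta]$, followed by $L$ units and a delay, is a block. If the last layer of a unit is passed with index $k\le p$, the unit multiplies by $\theta^{p-1}cr/(r+s_k)$. This factor is largest for $k=1$.

Now let $3\le N\le\bar N$ and $m^\star=N-1$. As a unit has length $p\ge N-1$, some admissible sequence has index $1$ at the end of every unit. The maximal modulus of the transfer matrices is therefore the same for all these $N$, and it tends to infinity with $L$. Suitable $L$ and $\tau$ give one block which is an amplifier for all these $N$.

Use this amplifier in the proof of Theorem 4. Since $k_0=1$ and $k_1=2$, the ring does not depend on $N$, and (a) follows. Step 3 of that proof applies to all $2\le N\le\bar N$, and for $N=2$ the only schedule is constant. Theorem 2(ii) covers $N\ge\hat N(M)$. This proves (b) and (c). ∎

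The choice $H_0=H_1=2\in\mathbb R$ already gives a problem which is stabilized by every constant pair $(N,m)$, but diverges under some periodic schedule for each $3\le N<\hat N(M)$. By (1), the *guaranteed* horizon is the same for classical MPC and for time varying control horizons. The horizons from which on a given LQ problem is actually stabilized can nevertheless be $2$ in the first case and $\hat N(M)$ in the second. By Theorem 2, no larger gap is possible.

To state the consequences for algorithms, let $N^\star$ be the smallest $N_0\ge2$ such that the closed loop for $(N,N-1)$ is exponentially stable for all $N\ge N_0$.

**Corollary 9.** (i) Fix a rational $M>1$ and integers $2\le m^\star\le N-1$ which satisfy the assumption of Theorem 4. This assumption holds, in particular, in each of the following cases:

- $M\ge8$, $m^\star=N-1$, and $N<\hat N(M)$;
- $\rho^{N-1}>3/4$.

Consider the rational problems in $\mathcal L(M)$, of arbitrary dimension, for which all constant control horizons are deadbeat. It is undecidable whether the closed loop for $(N,m^\star)$ is bounded, and undecidable whether it is expanding. It is NP-hard to distinguish exponentially stable from expanding closed loops.

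(ii) Fix a rational $M\ge8$. For rational problems in $\mathcal L(M)$, it is NP-hard to distinguish $N^\star=2$ from $N^\star=\hat N(M)$. Unless P = NP, every polynomial time algorithm which computes an upper bound for $N^\star$ therefore returns at least $\hat N(M)$ on some problem with $N^\star=2$. If boundedness replaces exponential stability in the definition of $N^\star$, the last statement holds unconditionally and for every algorithm.

*Proof.* In the first listed case, the assumption follows from Theorem 8. In the second, take (10) with $p=k=N-1$ and the constant control horizon $1$. Then $a=b>3/4$, so $g>1$ by (11).

For a pair of rational matrices, it is undecidable whether its products are bounded, and whether its joint spectral radius is at most one [12]. By the Berger–Wang theorem [13], the joint spectral radius exceeds one exactly if the pair is expanding.

For NP-hardness we use a variant of the reduction in [11]. Take a formula in conjunctive normal form with $\mu\ge1$ clauses and variables $z_1,\dots,z_n$. On $\mathbb R^{1+\mu}$, assign one coordinate to each clause and leave the first one unassigned. Let $G_{i,\sigma}$ be the diagonal 0–1 matrix which erases exactly the coordinates of the clauses satisfied by $z_i=\sigma$. Put

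$$w^\top=\frac{(\mu,-1,\dots,-1)}{\mu-1/2},\qquad \mathbf 1=(1,\dots,1)^\top.$$

On $n+1$ copies of $\mathbb R^{1+\mu}$, let $H_\sigma$ map copy $i\le n$ to copy $i+1$ by $G_{i,\sigma}$, and copy $n+1$ to copy $1$ by $\mathbf 1w^\top$. A revolution multiplies the vector $\mathbf 1$ by

$$w^\top G_{n,\sigma_n}\cdots G_{1,\sigma_1}\mathbf 1=\frac{\#\{\text{clauses satisfied by }(\sigma_1,\dots,\sigma_n)\}}{\mu-1/2}.$$

Thus $H$ is expanding if the formula is satisfiable, and exponentially stable otherwise.

Theorem 4 transfers these three results and gives (i). For the problem in Theorem 8, we have $N^\star=2$ if $H$ is exponentially stable and $N^\star=\hat N(M)$ otherwise. The same holds with boundedness in place of exponential stability. This gives (ii). ∎

**Remark 10.** The second case in (i) includes $m^\star=2$, where no two consecutive packets are lost, and reaches horizons of about $\ln(4/3)M$. For $m^\star<N-1$ we do not determine the exact range in which Theorem 4 applies. Note also that our rings have large dimension, and that their deadbeat responses may have large transients.

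## V. Example

The effect behind Theorem 4 can be seen in a single input problem. Let $N=3$, $\ell(x,u)=|x|^2+u^2$, and

$$x_1^+=4(x_4-x_5),\quad x_2^+=3x_1+u,\quad x_3^+=x_1,\quad x_4^+=x_2,\quad x_5^+=x_3.$$

We have $V_1(x)=|x|^2$ and

$$V_2(x)=|x|^2+\tfrac{11}2x_1^2+x_2^2+x_3^2+16(x_4-x_5)^2.$$

A step with index $2$ minimizes $u^2+2(3x_1+u)^2$, which gives $u=-2x_1$. A step with index $1$ minimizes $u^2+(3x_1+u)^2$, which gives $u=-\frac32x_1$. Consequently,

$$x_1(n+3)=\begin{cases}0&\text{if step $n$ has index }2,\\ 2x_1(n)&\text{if step $n$ has index }1.\end{cases}$$

From time $2$ on, the other components are multiples of the two preceding values of $x_1$.

For $m=1$, all steps have index $2$. For $m=2$, the indices alternate, so one of the steps $n$ and $n+3$ has index $2$. Both closed loops are therefore deadbeat. Under the schedule $2,1,2,1,\dots$, however, every step $n\equiv1\pmod 3$ has index $1$. Starting from $x(0)=e_4$, we obtain $x_1(3j+1)=2^{j+2}$. The plant thus reaches the origin in finite time if no packet or every second packet is lost, but it can diverge if every third packet is lost.

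## VI. Conclusions

For LQ problems with $M\ge8$ and arbitrary time varying control horizons, the horizon bound of [1], [2] can be lowered by $M\ln4+O(1)$ and by no more. For rational $M\ge8$, access to the full model does not remove this limit. At every shorter horizon $N\ge3$, deciding exponential stability is NP-hard and deciding boundedness is impossible, even if all constant control horizons are known to be deadbeat. In the worst case sense of Corollary 9, the leading term of the explicit bound is therefore optimal among all bounds computable in polynomial time, unless P = NP.
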